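# Communication-Optimal Local Training with Tiered Worker Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local updates and worker selection both aim to reduce communication under a parameter server without slowing down training. We determine how much they can save together on convex objectives. Suppose that the objective has a bounded derivative of order $p+1\ge3$, and that $M$ workers must reach accuracy $\epsilon$ with linear speedup. For identical data distributions, the optimal number of downloads and uploads is $\tilde\Theta(M\epsilon^{-2/(3p+1)})$. It is attained by a new scheme, TierSel, which varies the number of selected workers on a timetable fixed in advance. The variation is necessary. Every scheme that activates the same number of workers in all rounds pays an extra factor $\tilde\Omega(M^{(p-1)/(3p+1)})$, whatever its local solver, and whether it selects by age, at random or by gradient norms. TierSel is simultaneously optimal in communication cost, training rounds and running time, up to logarithmic factors. This optimality extends to heterogeneous data.

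## I. Introduction

In a parameter-server (PS) system, workers download a model, compute stochastic gradients on their own data and upload the results. Using $M$ workers can make training $M$ times faster, but the messages are expensive. The basic design question is how few messages this speedup requires.

Federated averaging (FedAvg) [2] performs several local updates per round on a random subset of workers. Other schemes choose the uploading workers from their gradients [3], [4] or visit groups cyclically [5]. Zhu, Zhang and Wang [1] propose AgeSel, which recalls a worker once its age, the number of rounds it has been idle, reaches a threshold. They judge a scheme by its training rounds and by its total downloads and uploads, and they explore numerically how the number $S$ of selected workers trades one against the other.

The limits of local updates have mainly been studied under full participation. Woodworth *et al.* [6] show that for smooth convex objectives, nothing essentially beats the better of minibatch and single-machine accelerated stochastic gradient descent (SGD). With a Lipschitz Hessian, Yuan and Ma [7] obtain improved guarantees for an accelerated local method, FedAc. A lower bound on rounds for zero-respecting methods is given in [6], and it does not match those guarantees. Further savings in rounds are known when Hessian information is available [8], [9]. For heterogeneous data with exact gradients, rounds are studied in [10] and total communication in [11]. These works do not tell us whether worker selection can save communication when the samples of all $M$ workers are needed to suppress the noise.

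This paper answers that question in the cost model of [1]. We give one scheme that is optimal in both metrics of [1] and in running time. We also show that no constant $S$ is optimal: linear speedup requires a few rounds with many workers and many more rounds for which few workers suffice. The lower bounds cover all randomized and adaptive schemes. Unlike [1], we assume a convex global objective and equal worker weights.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $D^kF$ is the $k$th derivative of $F$. The symbols $O,\Omega,\Theta$ hide constants that depend only on $p$. A tilde also hides powers of $\log M$ and $\log(2+LR^2/\epsilon)$. Powers of two include $1$.

## II. Problem Formulation

### A. System Model

The PS and $M\ge3$ workers minimize
$$F(x)=\frac1M\sum_{m=1}^MF_m(x),\qquad x\in\mathbb R^d .$$
Worker $m$ accesses $F_m$ through an oracle that returns a stochastic gradient at a requested point. Each call uses fresh randomness.

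In round $j$, the PS chooses a set $\mathcal M_D^j$ of workers, called the *cohort*, and a number $U_j\ge1$. Each cohort member downloads a message and makes at most $U_j$ successive oracle calls. A subset $\mathcal M_U^j\subseteq\mathcal M_D^j$ then uploads.

A message of our scheme holds at most two vectors. In the lower bounds, messages may have any size, and all decisions may depend on everything that any worker observed in earlier rounds.

A scheme has *fixed size* if $|\mathcal M_D^j|$ equals the same number $S$ in every round. This includes FedAvg, Round Robin and AgeSel. It also includes the norm-based baseline of [1], in which everyone downloads.

### B. Performance Metrics

A scheme must output $\hat x$ with $F(\hat x)-\min F\le\epsilon$ with probability at least $3/4$. We measure its number of rounds $J$, its communication cost $C$ and its running time $T$, where
$$C=\sum_j\big(|\mathcal M_D^j|+|\mathcal M_U^j|\big),\qquad T=\sum_jU_j .$$
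We also write $J_n$ for the number of rounds with $|\mathcal M_D^j|\ge n$. All of these are worst-case budgets: a scheme stops rather than exceed them.

## III. Tiered Selection in Local Training (TierSel)

We first describe the scheme and then bound its cost. Fix an integer $p\ge2$ and constants $L,L_p,R,\sigma>0$ and $0\le\delta\le L$.

**Assumption 1** (Convexity and Smoothness). *$F$ is convex, is of class $C^{p+1}$, and has a minimizer of norm at most $R$. Moreover, $\|D^2F\|\le L$ and $\|D^{p+1}F\|\le L_p$ everywhere.*

**Assumption 2** (Stochastic Gradients). *The oracle of worker $m$ has mean $\nabla F_m(x)$ and variance at most $\sigma^2$.*

**Assumption 3** (Heterogeneity). *Each $F_m$ is $C^2$. For all $x$ and $v$, the matrices $E_m=D^2F_m(x)-D^2F(x)$ satisfy $\frac1M\sum_m\|E_mv\|^2\le\delta^2\|v\|^2$ and $\|E_1\|\le\delta$.*

Assumption 3 holds whenever every $F_m-F$ is $\delta$-smooth. The local objectives need not be convex, and their gradients may be arbitrarily far apart. Define
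$$P=\Big(\frac{L_pR^{p+1}}{\epsilon}\Big)^{\frac2{3p+1}},\qquad P_L=\sqrt{\frac{LR^2}\epsilon},\qquad P_\delta=\sqrt{\frac{\delta R^2}\epsilon},$$
$$\alpha=\frac{2p}{p-1},\qquad \beta=\frac{p-1}{3p+1}.$$
Then $2<\alpha\le4$ and $2\alpha-1=1/\beta$. We assume $P,P_L\ge1$.

### A. Algorithm Description

TierSel reduces the problem to a sequence of increasingly regularized subproblems. A strongly regularized subproblem is solved often, but it tolerates coarse gradients and so needs few workers.

*1) Gradient differences.* To estimate $\nabla F(x)-\nabla F(c)$ at tolerance $\eta$, put
$$\rho=(\eta/L_p)^{1/(p-1)},\qquad Z(\eta)=\frac{\sigma^2}{\eta^2\rho^2}=\sigma^2L_p^{\alpha-2}\eta^{-\alpha}.$$
If $x=c$, the estimate is zero. Otherwise, choose points and weights as follows.

- If $\|x-c\|\ge\rho$, use the points $x,c$ with weights $1,-1$.
- If $\|x-c\|<\rho$, write $x=c+t\rho e$ with $\|e\|=1$ and $0<t<1$. Let $\Pi_0,\dots,\Pi_{p-1}$ be the Lagrange polynomials of the nodes $u_i=i/(p-1)$. Use the points $c+u_i\rho e$ with weights $w_i=\Pi_i(t)-\Pi_i(0)$.

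Each member of a cohort of size $n$ averages $\lceil Z(\eta)/n\rceil$ stochastic gradients at each point and forms the weighted sum. These sums are averaged over the cohort. The whole step is repeated independently $q$ times. Of the $q$ results, we keep the one that is the center of the smallest ball containing more than half of them.

*2) Solvers.* For $c,g\in\mathbb R^d$ and $\lambda>0$, let $f_{c,g,\lambda}$ be a $\lambda$-strongly convex function with gradient
$$\nabla f_{c,g,\lambda}(x)=\nabla F(x)-\nabla F(c)+\lambda(x-c)+g .$$
A *$\lambda$-solver* maps every $(c,g)$ to a point $x=\mathrm{Solve}_\lambda(c,g)$ with
$$\|\nabla f_{c,g,\lambda}(x)\|\le\tfrac\lambda4\|x-c\|. \tag{1}$$
For $\lambda\ge4L$, the formula $x=c-g/\lambda$ is a $\lambda$-solver.

*3) Accelerated loop.* Let $f-F$ be a quadratic with Hessian $\mu I$, where $0\le\mu\le\Lambda/4$. Put $\nu=\Lambda-\mu$, $a_k=k/(2\nu)$ and $A_k=k(k+1)/(4\nu)$. Starting from $x_0=z_0$, and with gradient estimates $\hat\nabla f$, iterate
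$$y_k=\frac{A_{k-1}x_{k-1}+a_kz_{k-1}}{A_k},\qquad x_k=\mathrm{Solve}_\Lambda\big(y_k,\hat\nabla f(y_k)\big),\qquad z_k=z_{k-1}-a_k\hat\nabla f(x_k). \tag{2}$$

*4) From one solver to the next.* Let $\Lambda=\kappa^2\lambda$ with $\kappa=2^{t_*}\ge2$. On input $(c_0,g_0)$, run stages $t=0,\dots,t_*-1$:

- Set $\mu_t=4^t\lambda$ and $f_t=f_{c_t,g_t,\mu_t}$.
- Apply $K=500\cdot2^{t_*-t}$ steps of (2) to $f_t$, starting from $c_t$. Obtain $\hat\nabla f_t(x)$ from an estimate of $\nabla F(x)-\nabla F(c_t)$.
- Set $c_{t+1}=x_K$ and $g_{t+1}=\hat\nabla f_t(x_K)$.

The output is $\mathrm{Solve}_\Lambda(c_{t_*},g_{t_*})$.

*5) Tiers.* Let $\gamma=10^{-7}/B$, with $B$ from Lemma 1 below, and set
$$K_*=\lceil\min\{P,16P_L\}\rceil,\qquad \lambda_0=\frac{\epsilon K_*^2}{64R^2}.$$
Let $\ell_{\max}$ be the least power of two with $\lambda_0\ell_{\max}^2\ge4L$. Let $\langle u\rangle$ be the smaller of $\ell_{\max}$ and the least power of two that is at least $\max\{u,1\}$. The *breakpoints* are $1\le\ell_{\rm all}\le\ell_{\rm loc}\le\ell_{\max}$, where
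$$\ell_{\rm all}=\Big\langle\sqrt{\delta/(\lambda_0\sqrt M)}\Big\rangle,\qquad \ell_{\rm loc}=\Big\langle\max\big\{M^\beta,\sqrt{2\delta/(\gamma\lambda_0)}\big\}\Big\rangle .$$

Start from $\ell_0=1$. While $\ell_i<\ell_{\max}$, let $b_i$ be the largest breakpoint not exceeding $\ell_i$. Let $\kappa_i$ be the largest power of two such that
$$\kappa_i\le2(\ell_i/b_i)^{1/5} \tag{3}$$
and $\ell_{i+1}=\kappa_i\ell_i$ does not pass the next breakpoint. Thus $\kappa_i\ge2$.

Put $\lambda_i=\lambda_0\ell_i^2$. Tier $i$ builds a $\lambda_i$-solver from a $\lambda_{i+1}$-solver by step 4, at tolerance $\eta_i=\gamma\lambda_i/\kappa_i$. The recursion ends with the formula in step 2. Workers are selected as follows.

- A tier with $\ell_i<\ell_{\rm loc}$ is *shared*. Each repetition of a difference estimate is one round, with a fresh uniformly random cohort of size
$$n_i=\min\big\{M,\ \lceil4\gamma^{-2}M(\ell_{\rm all}/\ell_i)^2\rceil\big\}. \tag{4}$$
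- A tier with $\ell_i\ge\ell_{\rm loc}$ is *local* and has $n_i=1$. A call to the first local tier is one round. Worker 1 downloads $(c,g)$, runs the remaining recursion alone and uploads the result.

*6) Main loop.* Run $K_*$ steps of (2) from the origin with $f=F$ and $\Lambda=\lambda_0$, and output $x_{K_*}$. Here $\hat\nabla F$ is a plain average over all $M$ workers, each making $U=\lceil2\sigma^2K_*^3/(M\lambda_0^2R^2)\rceil$ calls.

*Merits of TierSel:* Selection uses no gradient information. A call to the $\lambda_{i+1}$-solver lasts a predetermined number $\tau_i$ of rounds, after which tier $i$ or an earlier tier is recalled. For $\delta=0$, the cohorts can be the nested sets $\{1,\dots,n_i\}$, and then $\tau_i$ is an age threshold for these workers. The single threshold of AgeSel is thus replaced by a graded family.

The loop (2) is that of Monteiro and Svaiter [12], and step 4 uses recursive regularization [13], [14]. Nested gradient differences appear in [15], extrapolated query points in [16], and the repetition rule in [17]. Our contribution is to combine them with a constant overhead per tier and to match each tier to a cohort size.

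### B. Convergence Analysis

All proofs are deferred to Section VI.

**Lemma 1:** *There is a constant $B=B(p)\ge1$ with the following property. Let the cohort be a uniformly random set of $n$ workers, or worker 1 alone with $n=1$. Suppose that $n=M$ or $\delta\le\eta\sqrt n$. Then the difference estimate has error at most $B\eta\|x-c\|$ with probability at least $1-e^{-q/8}$.*

The sample count $Z(\eta)$ does not depend on $\|x-c\|$. This is the only place where higher-order smoothness is used.

**Lemma 2:** *Suppose that step 4 is given a $\Lambda$-solver, and that every difference estimate has error at most $10^{-7}(\lambda/\kappa)\|x-c\|$. Then step 4 is a $\lambda$-solver. It uses at most $1000\kappa$ solver calls and $2000\kappa$ difference estimates.*

The overhead in Lemma 2 is constant, and the number of tiers is doubly logarithmic. The overheads therefore multiply to a power of a logarithm.

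**Theorem 1:** *Under Assumptions 1–3, TierSel with a suitable $q=\tilde O(1)$ reaches accuracy $\epsilon$ with probability at least $7/8$. It uses*
$$C=\tilde O\big(M\min\{P,P_L\}+M^{3/4}P_\delta\big),$$
$$J=\tilde O\big(\min\{P_L,\ M^\beta P+P_\delta\}\big),\qquad T=\tilde O\Big(\frac{\sigma^2R^2}{M\epsilon^2}+P_L\Big).$$

For $\delta=0$, the average worker exchanges $\tilde O(P)$ messages, however large $M$, $L$ and $\sigma$ are. The quantity $P$ is also the optimal number of iterations for a method with exact derivatives up to order $p$ [18].

## IV. Lower Bounds and Comparisons

This section compares TierSel with all other schemes. Define the *speedup* of a scheme as
$$s=\frac{\sigma^2R^2}{\epsilon^2T}.$$
For $P_L$ above a constant, the classical sample-size bound gives $s=O(M)$ [17], [6].

**Theorem 2:** *There is $c_*=c_*(p)>0$ such that the following holds for every scheme that succeeds on all instances satisfying Assumptions 1–3, in all dimensions.*

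*(a) For every integer $1\le n\le c_*s$,*
$$J_n\ \ge\ \frac{\big\lfloor c_*\min\{P(s/n)^\beta,\ P_L\}\big\rfloor}{4\ln M}. \tag{5}$$
*This holds already for identical workers.*

*(b) $T\ge\lfloor P_L/5\rfloor$, $\ J\ge\lfloor P_\delta/5\rfloor$, and $\ C\ge\frac M8\lfloor M^{-1/4}P_\delta/5\rfloor$.*

Part (a) constrains the whole distribution of cohort sizes. For $n=1$ and $p=2$, it extends the corresponding bound of [6] from zero-respecting methods to all schemes. Part (b) transfers known constructions [6], [10], [11] to our model.

**Corollary 1:** *Let $s,P,P_L\ge1/c_*$. Every scheme has*
$$C=\tilde\Omega\big(s\min\{P,P_L\}\big),\qquad J=\tilde\Omega\big(\min\{s^\beta P,P_L\}\big).$$
*Every fixed-size scheme has $C=\tilde\Omega\big(s\min\{s^\beta P,P_L\}\big)$.*

*Proof:* Apply (5) with $n=\lfloor c_*s\rfloor$ and $J_n\le C/n$, and then with $n=1$. The first application also shows that $J_n>0$. A fixed size $S$ therefore satisfies $S\ge\lfloor c_*s\rfloor$, and $J_1\le C/S$ gives the last claim. ∎

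**TierSel Is Optimal in All Three Metrics.** Linear speedup is possible when $\sigma^2R^2/(M\epsilon^2)\ge P_L$. In this regime TierSel has $s=\tilde\Omega(M)$. Under the conditions of Corollary 1, every scheme with this speedup needs the $C$, $J$ and $T$ of Theorem 1, up to logarithms. If a floor involving $P_\delta$ vanishes in Theorem 2(b), the corresponding term of Theorem 1 is dominated by the other term.

**No Choice of $S$ Is Optimal.** Take identical workers, $L=L_p=R=\sigma=1$ and $\epsilon=N^{-1/2}$, so that about $N$ samples are needed. The linear-speedup regime is $M\le N^{3/4}$, and $M^\beta P\le P_L$ holds throughout it. The table lists the messages per worker, up to logarithms.

| Scheme | $C/M$ |
|---|---|
| Local SGD, as tabulated in [7] | $MN^{1/2}$ |
| Accelerated minibatch SGD [6] | $N^{1/4}$ |
| FedAc, $p=2$ [7] | $\max\{N^{1/4},M^{1/3}N^{1/6}\}$ |
| Best possible fixed-size scheme | $M^\beta N^{1/(3p+1)}$ |
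| TierSel, and best possible overall | $N^{1/(3p+1)}$ |

The first three rows are published upper bounds. The fourth row follows from Corollary 1 and is attained by padding every TierSel cohort to size $M$. Varying the cohort size therefore saves a factor $\tilde\Theta(M^\beta)$. The exponent is $1/7$ for a Lipschitz Hessian and tends to $1/3$ as $p$ grows.

## V. Conclusions

We determined, up to logarithms, the communication cost of linear speedup for convex objectives with higher-order smoothness. A timetable with graded cohort sizes attains it together with the optimal number of rounds. Gradient-based selection cannot improve on it, and every fixed cohort size loses a power of $M$.

The logarithmic factors in our analysis are large, so the results do not establish a practical advantage at moderate scale. The lower bounds require high dimension. Nonconvex global objectives and unequal weights are not covered.

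## VI. Appendix

### A. Proof of Lemma 1

Let $h=\|x-c\|$, and first suppose that $h=t\rho<\rho$. The function $\phi(u)=\nabla F(c+u\rho e)$ satisfies $\|\phi^{(p)}\|\le L_p\rho^p$. Since $u_0=0$, the interpolation error formula, applied in each direction, gives
$$\Big\|\sum_iw_i\phi(u_i)-\big(\phi(t)-\phi(0)\big)\Big\|\le L_p\rho^p\prod_i|t-u_i|\le L_p\rho^pt=\eta h .$$

The weights satisfy $\sum_iw_i=0$ and $\sum_i|w_i|=O(t)$. Hence the oracle noise has root mean square $O(t\sigma/\sqrt{Z(\eta)})=O(\eta h)$.

The deviation due to the data of worker $m$ is
$$\sum_iw_i\big[\nabla(F_m-F)(c+u_i\rho e)-\nabla(F_m-F)(c)\big].$$
It averages to zero over $m$. By Assumption 3 and Minkowski's inequality, its root mean square over $m$ is $O(t\delta\rho)=O(\delta h)$, and the same bound holds for $m=1$. Its cohort average therefore vanishes if $n=M$. Otherwise it has root mean square $O(\delta h/\sqrt n)=O(\eta h)$.

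For $h\ge\rho$, there is no interpolation error, the noise is $O(\eta\rho)=O(\eta h)$, and the cohort bound is unchanged.

In both cases, the root-mean-square error of one repetition is at most some $E=O(\eta h)$. Each result is within $2E$ of the truth with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-q/8}$. The chosen ball then has radius at most $4E$ and contains such a result. Its center has error at most $6E$. ∎

### B. Proof of Lemma 2

*One step of (2).* Let $x^*$ minimize $f$, and define
$$\Psi_k=A_k\big(f(x_k)-f(x^*)\big)+\tfrac12\|z_k-x^*\|^2 .$$
Write $G_k=\nabla f(x_k)$, and let $\Psi_k'$ be $\Psi_k$ with $z_k$ replaced by $z_{k-1}-a_kG_k$. By convexity, the first term of $\Psi$ increases in step $k$ by at most
$$A_k\langle G_k,x_k-y_k\rangle+a_k\langle G_k,z_{k-1}-x^*\rangle .$$
Put $r_k=G_k+\nu(x_k-y_k)$. Since $a_k^2\le A_k/\nu$,
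$$\Psi_k'-\Psi_{k-1}\le A_k\langle G_k,x_k-y_k\rangle+\frac{A_k}{2\nu}\|G_k\|^2=\frac{A_k}{2\nu}\big(\|r_k\|^2-\nu^2\|x_k-y_k\|^2\big).$$

Let $\xi_k=\hat\nabla f(y_k)-\nabla f(y_k)$. The subproblem passed to the solver has gradient $r_k+\xi_k$ at $x_k$. By (1) and $\nu\ge3\Lambda/4$, we have $\|r_k\|\le\frac\nu2\|x_k-y_k\|+\|\xi_k\|$. Therefore
$$\Psi_k'\le\Psi_{k-1}+\frac{k^2}{2\nu^2}\|\xi_k\|^2. \tag{6}$$

*One stage.* Let $x_t^*$ minimize $f_t$, and put $D_t=\|c_t-x_t^*\|$. We claim that $\Psi_k$ and $\Psi'_k$ are at most $D_t^2$ throughout stage $t$. Initially $\Psi_0=D_t^2/2$.

While the claim holds, strong convexity and $A_k\ge1/(2\nu)$ for $k\ge1$ place $x_k$, $z_k$ and $y_{k+1}$ within $2\kappa D_t$ of $x_t^*$. They are then within $3\kappa D_t$ of $c_t$. So the next gradient estimate has error at most $E=3\cdot10^{-7}\lambda D_t$. By (6) and the triangle inequality,
$$\sqrt{\Psi_k'}\le\sqrt{\Psi_{k-1}}+\frac{kE}{\sqrt2\,\nu},\qquad \sqrt{\Psi_k}\le\sqrt{\Psi_k'}+\frac{kE}{2\sqrt2\,\nu}.$$
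As $K^2=250000\Lambda/\mu_t$, these increments total at most $K^2E/\nu\le D_t/10$. This proves the claim by induction. It follows that
$$\|c_{t+1}-x_t^*\|\le\sqrt{\frac{2D_t^2}{\mu_tA_K}}\le\frac{D_t}{176}. \tag{7}$$

*Combining the stages.* By construction,
$$\nabla f_{t+1}(x)=\nabla f_t(x)+3\mu_t(x-c_{t+1})+e_t, \tag{8}$$
where $e_t$ is the error in $g_{t+1}$. Since $\|c_{t+1}-c_t\|\le1.01D_t$ and $\kappa\ge2$, we have $\|e_t\|\le10^{-7}\lambda D_t$. Evaluate (8) at $x_t^*$ and use the $4\mu_t$-strong convexity of $f_{t+1}$. With (7), this gives
$$D_{t+1}\le\Big(\frac1{176}+\frac3{4\cdot176}+10^{-7}\Big)D_t\le\frac{D_t}{100}.$$

Let $x$ be the output. Condition (1) for $f_{t_*}=f_{c_{t_*},g_{t_*},\Lambda}$ implies $\|x-c_{t_*}\|\le\frac43D_{t_*}$ and $\|\nabla f_{t_*}(x)\|\le\frac13\Lambda D_{t_*}$. Hence $\|x-c_t\|\le2\cdot100^{-t}D_0$ for every $t$. Summing (8) yields
$$\|\nabla f_0(x)\|\le\lambda D_0\Big[\frac{0.04^{t_*}}3+\sum_{t\ge0}\big(0.06\cdot0.04^t+10^{-7}\cdot100^{-t}\big)\Big]\le\frac{\lambda D_0}5 .$$
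Strong convexity now gives $\|x-c_0\|\ge4D_0/5$, and (1) follows.

The stages contain $1000\kappa-1000$ steps in total. Each step uses one solver call and two estimates, and there is one final solver call. ∎

### C. Proof of Theorem 1

*Counting calls.* The quantity $\log_2(\ell_i/b_i)$ grows by at least $1$, and by a factor of at least $6/5$, at each tier until the next breakpoint is reached. So there are $O(\log\log(4\ell_{\max}))$ tiers. Also $K_*\ell_{\max}=O(P_L)$.

By the counts in Lemma 2, one main-loop step calls the $\lambda_i$-solver at most $1000^i\ell_i=\tilde O(\ell_i)$ times. It makes $\tilde O(\ell_{i+1})$ difference estimates in tier $i$.

*Accuracy of the estimates.* We check the condition of Lemma 1, using $\kappa_i\le2\ell_i/b_i$. In a local tier, $b_i=\ell_{\rm loc}<\ell_{\max}$, so
$$\eta_i\ge\gamma\lambda_0\ell_{\rm loc}^2/2\ge\delta .$$
In a shared tier with $n_i<M$, we have $b_i=\ell_{\rm all}<\ell_{\max}$, so $\delta\le\lambda_0\sqrt M\ell_{\rm all}^2$. By (4),
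$$\delta/\sqrt{n_i}\le\gamma\lambda_0\ell_{\rm all}\ell_i/2\le\eta_i .$$
There are $\tilde O(P_L)$ estimates in all. For a suitable $q=\tilde O(1)$, all of them meet the requirement of Lemma 2 with probability at least $15/16$. On this event, every solver call satisfies (1), by induction from the last tier.

*Accuracy of the output.* Let $I_k$ indicate that all difference estimates through main-loop step $k$ are accurate. The estimates $\hat\nabla F$ are conditionally unbiased, with variance at most $v=\lambda_0^2R^2/(2K_*^3)$. Moreover, $I_k$ is determined before $\hat\nabla F(x_k)$ is drawn. Thus (6) gives
$$\mathbb E[I_k\Psi_k]\le\mathbb E[I_{k-1}\Psi_{k-1}]+\frac{k^2v}{2\lambda_0^2}+\frac{a_k^2v}2 .$$
Summing over $k$ gives $\mathbb E[I_{K_*}\Psi_{K_*}]\le R^2$. Since $A_{K_*}\ge16R^2/\epsilon$, Markov's inequality adds at most $1/16$ to the failure probability.

*Rounds.* One main-loop step takes $\tilde O(\ell_{\rm loc})$ rounds. The bound on $J$ follows from $K_*\sqrt{\delta/\lambda_0}=8P_\delta$ and $K_*\ell_{\max}=O(P_L)$.

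*Communication.* A shared tier costs $\tilde O(\ell_{i+1}n_i)$ per main-loop step. If $\ell_i<\ell_{\rm all}$, this is $\tilde O(M\ell_{\rm all})$. Otherwise $\ell_{i+1}\le2\ell_i^2/\ell_{\rm all}$, and (4) gives $\tilde O(M\ell_{\rm all}+\ell_{\rm loc})$. The local calls cost $\tilde O(\ell_{\rm loc})$, and the two full rounds cost $4M$. Multiplying by $K_*$ gives
$$C=\tilde O(MK_*+M^{3/4}P_\delta).$$

*Time.* The full rounds of the main loop take $2K_*U=O(K_*+\sigma^2R^2/(M\epsilon^2))$. Tier $i$ takes $\tilde O(\ell_{i+1}+\ell_{i+1}Z(\eta_i)/n_i)$ per main-loop step. By (3) and $\alpha\le4$, we have $\kappa_i^{1+\alpha}\le32\ell_i/b_i$. Hence
$$\ell_{i+1}Z(\eta_i)=O\big(Z(\lambda_0)\,\ell_i^{2-2\alpha}/b_i\big).$$
In a shared tier, $n_i\ge M/\ell_i^2$ and $\alpha>2$. In a local tier, $\ell_i^{2-2\alpha}/b_i\le\ell_{\rm loc}^{-1/\beta}\le1/M$. Every tier therefore takes $\tilde O(\ell_{\max}+Z(\lambda_0)/M)$ per step.

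If any tier exists, then $\lambda_0<4L$, which forces $K_*\ge P$. In that case,
$$K_*Z(\lambda_0)=64^\alpha\,\frac{\sigma^2R^2}{\epsilon^2}\Big(\frac P{K_*}\Big)^{1/\beta}=O\Big(\frac{\sigma^2R^2}{\epsilon^2}\Big).$$
This proves the bound on $T$. ∎

### D. Proof of Theorem 2

We use a saturated Nesterov chain as in [6], the randomly masked gradients of [19], [6], and a random rotation as in [20]. Flattening the chain near zero would violate higher-order smoothness. We instead let the oracle conceal the small coordinates.

*1) Reduction to revealed coordinates.* Let $f_1,\dots,f_M\ge0$ be smooth convex functions on $\mathbb R^k$. Suppose that their derivatives of orders $1,\dots,p+1$ are bounded, with $\|\nabla f_m\|\le G$ for some $G>0$. Suppose that their average $f$ vanishes at a point of norm at most $R$. Let $g_m(y,\xi)$ be unbiased gradient oracles with variance at most $\sigma^2/2$.

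Fix a smooth convex function $\chi_1$ that equals $\max\{t,0\}$ for $|t|\ge1$. Put $\chi(t)=w\chi_1(t/w)$, where $w\ge1$. For a $d\times k$ matrix $V$ with orthonormal columns $v_i$, define
$$W(x)=2G\big(\sqrt{w^2+\|x\|^2}-w-R\big)-w,$$
$$F_m(x)=W(x)+\chi\big(f_m(V^\top x)-W(x)\big).$$
The map $(a,b)\mapsto b+\chi(a-b)$ is convex and nondecreasing in both arguments, so $F_m$ is convex. We have $F_m(x)\ge f_m(V^\top x)$, with equality for $\|x\|\le R$. Thus $\min F=0$ is attained within radius $R$. There is also $R_1$, independent of $d$ and $V$, such that $F_m(x)=W(x)>\epsilon$ for $\|x\|>R_1$.

For $j\ge2$, both $D^jW$ and $\chi^{(j)}$ are of order $w^{1-j}$. The chain rule gives
$$D^jF_m=\chi'(f_m\circ V^\top-W)\,D^j(f_m\circ V^\top)+o(1),\qquad 2\le j\le p+1, \tag{9}$$
as $w\to\infty$, uniformly in $x$, $d$ and $V$. Since $0\le\chi'\le1$, the strict derivative bounds verified below imply Assumptions 1 and 3 for large $w$. Fix such a $w$.

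We next define the oracle. For $\|x\|>R_1$, it returns $\nabla W(x)$. Otherwise, let $\bar y$ be $V^\top x$ with all entries of magnitude at most $\zeta$ set to zero. Put
$$\pi=\chi'\big(f_m(\bar y)-W(x)\big),\qquad Y=\pi Vg_m(\bar y,\xi)+(1-\pi)\nabla W(x).$$
The bias $\Delta=\nabla F_m(x)-\mathbb EY$ has norm at most $B'\zeta$, where $B'$ is independent of $x,d,V,\zeta$. The oracle returns $Y+\xi'\Delta/\zeta$, where $\xi'$ is an independent Bernoulli$(\zeta)$ variable. It is unbiased, and its variance is at most $\sigma^2/2+B'^2\zeta$. Choose $\zeta$ so that
$$B'^2\zeta\le\sigma^2/2,\qquad MT\zeta\le1/8,\qquad G\zeta\sqrt k<\epsilon .$$

Call a coordinate *revealed* to a worker if it has occurred in the support of some $g_m(\bar y,\xi)$, either in an earlier round or in that worker's own calls. In an *idealized run*, $\xi'$ is always zero, and the unrevealed entries of $\bar y$ are also set to zero.

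Draw $V$ uniformly, and condition on all other randomness. In the idealized run, a query $x$ is computed by adaptively inspecting only revealed columns. Given these columns, each unrevealed $v_i$ is a uniform unit vector in their orthogonal complement. If $\|x\|\le R_1$, then
$$\Pr\big(|\langle v_i,x\rangle|>\zeta\big)\le\frac{R_1^2}{\zeta^2(d-k)} .$$
The same holds for the output. For large $d$, a union bound over at most $(MT+1)k$ such events has value at most $1/8$.

Outside these events and the events $\xi'=1$, the real and idealized runs coincide. A successful output then has norm at most $R_1$ and satisfies $f(\bar y)<2\epsilon$. We conclude:

> $(\ast)$ With probability at least $1/2$, the idealized run ends with a vector $\bar y$, supported on revealed coordinates, such that $f(\bar y)<2\epsilon$.

*2) The chain.* Fix a smooth even function $\psi_1$ with $\psi_1(t)=t^2/2$ for $|t|\le1$, with $0\le\psi_1''\le1$, and with $\psi_1''(t)=0$ for $|t|\ge2$. For an integer $K\ge1$ and $r\ge RK^{-3/2}$, put $\psi(t)=r^2\psi_1(t/r)$ and
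$$h(y)=\Lambda\sum_{i=1}^K\psi(y_i-y_{i-1}),\qquad y\in\mathbb R^K,\quad y_0:=R/\sqrt K .$$
Then $|\psi'|\le2r$, $\|D^2h\|\le4\Lambda$ and $\|D^{p+1}h\|\le B_p\Lambda r^{1-p}$ for a constant $B_p$.

The function $h$ vanishes at $(y_0,\dots,y_0)$, which has norm $R$. If $y_K=0$, Jensen's inequality gives
$$h(y)\ge\Lambda K\psi(RK^{-3/2})=\frac{\Lambda R^2}{2K^2}. \tag{10}$$
Let $i(y)$ be the index of the last nonzero entry of $y\in\mathbb R^K$, with $i(0)=0$. The gradient $\nabla h(y)$ is supported on the first $i(y)+1$ coordinates. Its entry $i(y)+1$ has magnitude at most $2\Lambda r$.

We call the largest revealed index the *frontier*. Whenever a value of $K$ chosen below is zero, the claimed bound is trivial.

*3) Part (a).* Take $f_m=h$ for all $m$, with
$$K=\big\lfloor c_*\min\{P(s/n)^\beta,P_L\}\big\rfloor,\qquad \Lambda=\frac{4\epsilon K^2}{R^2},$$
$$r=\max\Big\{RK^{-3/2},\ (2B_p\Lambda/L_p)^{1/(p-1)}\Big\}.$$
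For $c_*\le1/5$, we have $\|D^2h\|\le16L/25$ and $\|D^{p+1}h\|\le L_p/2$.

The oracle $g_m$ multiplies entry $i(y)+1$ of $\nabla h(y)$, if it exists, by $\xi/\theta$. Here $\xi$ is Bernoulli$(\theta)$ and $\theta=\min\{1,8\Lambda^2r^2/\sigma^2\}$, so the variance is at most $\sigma^2/2$. Substituting $\Lambda$ and $r$ gives
$$nT\theta=O\Big(K\,\frac ns\,\max\{1,(K/P)^{1/\beta}\}\Big).$$
This is at most $K/8$ if $c_*$ is small enough.

A call advances a worker's frontier by at most one, and only if $\xi=1$. In a round with $S$ workers, the frontier thus advances by at most the maximum of $S$ Binomial$(U_j,\theta)$ variables. Given the past, the mean of this maximum is at most
$$\min\{SU_j\theta,\ \ln S+2U_j\theta\}.$$
The second bound follows from Jensen's inequality and $\mathbb Ee^X\le e^{2U_j\theta}$ for each such variable $X$.

Use the first bound when $S<n$ and the second when $S\ge n$. The final frontier then has mean at most $2nT\theta+J_n\ln M$. By $(\ast)$ and (10), its mean is at least $K/2$. Hence $J_n\ln M\ge K/4$, which is (5).

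*4) Part (b).* Now let $g_m=\nabla f_m$. Take $r$ so large that $\|D^{p+1}f_m\|\le L_p/2$ for all $m$.

*Time.* Take $f_m=h$ with $K=\lfloor P_L/5\rfloor$ and $\Lambda=4\epsilon K^2/R^2$. The frontier advances by at most $U_j$ in round $j$. By $(\ast)$ and (10), $T\ge K$.

*Rounds.* Take $K=\lfloor P_\delta/5\rfloor$ and $\Lambda=4\epsilon K^2/R^2$. Split $h=h_{\rm odd}+h_{\rm even}$ by the parity of the summation index. Each part is $2\Lambda$-smooth.

Give $Mh_{\rm odd}/\lceil M/2\rceil$ to $\lceil M/2\rceil$ workers and $Mh_{\rm even}/\lfloor M/2\rfloor$ to the rest. All Hessians lie between $0$ and $6\Lambda I$, and $6\Lambda<\delta\le L$. No worker holds two consecutive links, so the frontier advances by at most one per round. Hence $J\ge K$.

*Communication.* Form $u=\lfloor(M-1)/2\rfloor\ge M/4$ disjoint pairs of workers, leaving out worker 1. Give each pair its own block of coordinates and its own chain $h$, built with $R/\sqrt u$ in place of $R$ and with
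$$K=\lfloor M^{-1/4}P_\delta/5\rfloor,\qquad \Lambda=8\epsilon K^2/R^2 .$$
The two members hold $Mh_{\rm odd}$ and $Mh_{\rm even}$. Unpaired workers hold zero.

Then $f$ is the sum of the $u$ chains, and it vanishes at a point of norm $R$. Moreover,
$$\|D^2f\|\le4\Lambda,\qquad \frac1M\sum_m\|D^2f_m\,v\|^2\le8M\Lambda^2\|v\|^2 .$$
Since $4\Lambda\le\sqrt{8M}\,\Lambda<\delta$, Assumptions 1 and 3 hold.

By (10), a block whose last coordinate is unrevealed contributes at least $4\epsilon/u$ to $f(\bar y)$. By $(\ast)$, some run reveals the last coordinate of more than $u/2$ blocks. Each such block requires $K$ rounds in which a member of its pair downloads. Therefore $C\ge uK/2\ge MK/8$. ∎

## References

[1] F. Zhu, J. Zhang, and X. Wang, "Communication-efficient local SGD with age-based worker selection," arXiv:2210.17073, 2022.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

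[3] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *Trans. Mach. Learn. Res.*, 2022.

[4] T. Chen, Y. Sun, and W. Yin, "LASG: Lazily aggregated stochastic gradients for communication-efficient distributed learning," arXiv:2002.11360, 2020.

[5] Y. J. Cho, P. Sharma, G. Joshi, Z. Xu, S. Kale, and T. Zhang, "On the convergence of federated averaging with cyclic client participation," *ICML*, 2023.

[6] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," *COLT*, 2021.

[7] H. Yuan and T. Ma, "Federated accelerated stochastic gradient descent," *NeurIPS*, 2020.

[8] B. Bullins, K. K. Patel, O. Shamir, N. Srebro, and B. Woodworth, "A stochastic Newton algorithm for distributed convex optimization," *NeurIPS*, 2021.

[9] Y. A. Sokolov *et al.*, "Application of optimal inexact second-order acceleration to distributed stochastic optimization under statistical similarity," arXiv:2609.21878, 2026.

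[10] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[11] D. Lin, Y. Han, H. Ye, and Z. Zhang, "Stochastic distributed optimization under average second-order similarity: Algorithms and analysis," *NeurIPS*, 2023.

[12] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, 2013.

[13] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[14] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.

[15] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

[16] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," *ICML*, 2020.

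[17] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Math. Program.*, 2019; D. Kovalev and A. Gasnikov, "The first optimal acceleration of high-order methods in smooth convex optimization," *NeurIPS*, 2022.

[19] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.
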